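\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}


\begin{document}

\title{Exact learning, test theory, and quantum queries under finite VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare quantum query algorithms with decision trees over a binary
information system whose independence (VC) dimension is at most $d$, where
$d\geq 1$. Suppose that a function of the element can be computed with bounded
error by $T\geq 1$ quantum queries to attributes. We prove that it has a
randomized decision tree of depth $O(dT^{2})$ and a deterministic decision tree
of depth $O(dT^{2}\log 2T)$, and that the logarithm of the number of its values
is $O(dT)$. These bounds do not depend on the number of elements or attributes.
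All three are optimal up to absolute constant factors when $d\geq 10$ and $T$
is large in terms of $d$. We also show that a bounded-error randomized decision
tree of depth $T$ can be replaced with a deterministic one of depth
$O(dT\log ^{3}2T)$. As applications, we obtain a counterpart of Moshkov's
classification of infinite binary information systems for quantum attribute
queries and classical hypotheses, and a dichotomy for infinite systems of
finite dimension: if every attribute may be queried, then the worst-case quantum
cost of finding $n$ attribute values is either almost logarithmic or
$\Theta (\sqrt{n})$.
\end{abstract}

\section{Introduction}

In test theory \cite{Chegis58} and in exact learning \cite{Angluin88}, an
unknown object is examined through two-valued queries. A common setting for both
is a binary information system: a set $A$ of elements (concepts) and a set $F$
of attributes (membership queries). Moshkov \cite{Moshkov22a} added hypotheses,
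which play the role of equivalence queries, and sorted the infinite systems into
seven classes according to the worst-case depth of decision trees. The main
parameter of this classification is the independence dimension, known in
learning theory as the VC dimension.

We show that this parameter also limits what quantum queries and randomness can
achieve. It does so for each individual problem, and not only in the worst
case.

Let $D$, $R$, and $Q$ denote deterministic, randomized, and quantum query
complexity. The general comparisons known to us involve the size of the system.
For identifying one of $N$ elements with $n$ attributes, Servedio and Gortler
\cite{Servedio04} proved $D=O(Q^{2}\log N)$ and $\log N=O(Q\log n)$, which give
$D=O(Q^{3}\log n)$. Arunachalam et al.\ \cite{Arunachalam21} saved a factor
$\log Q$ for randomized trees; see \cite{Arunachalam26} for recent separations.
Aaronson and Ben-David \cite{Aaronson16} proved $R=O(Q^{2}\log |A|)$ for every
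partial Boolean function with domain $A$. The dimension $d$ is at most
$\log |A|$ and can be arbitrarily smaller. For an infinite system, such as the
points of the plane with halfplanes as attributes, these bounds do not apply.

For every nonconstant function on a system of dimension at most $d$ that can be
computed with finitely many queries, we prove
\[
\begin{gathered}
R=O(dQ^{2}),\qquad D=O(dQ^{2}\log 2Q),\qquad \log N=O(dQ),\\
D=O(dR\log ^{3}2R),
\end{gathered}
\]
where $N$ is the number of values of the function. The first three bounds are
optimal for $d\geq 10$ and large $Q$. Thus, when the dimension is fixed, a
quantum speedup in the number of queries is at most quadratic over randomized
trees, and randomness saves at most a polylogarithmic factor. The third bound
extends the quantum lower bound for ordered search \cite{Ambainis99,Hoyer02},
which concerns one system of dimension $1$, to all systems of finite dimension.

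The first two bounds come from a classical simulation of the state vector.
Estimating each of $T$ quantum queries separately, with error $1/T$, costs
about $dT^{3}$ classical queries. We instead regard the whole computation as a
linear system and solve it roughly. One batch of queries then estimates the
errors of many steps at once, and a second rough solution corrects them. This is
iterative refinement \cite{Wilkinson63}, which was used to reduce the error in
estimates of random walks in \cite{Ahmadinejad20}. Applied recursively, it
leads to a quadratic cost.

We then turn to functions of Shannon type. We describe their quantum versions on
the seven classes of \cite{Moshkov22a}, with hypotheses kept classical. For
systems of finite dimension, we also treat algorithms that may use attributes
outside the problem description.

Section \ref{S2} fixes the notation, Section \ref{S3} lists the known results
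that we use, and Section \ref{S4} states the new ones. The proofs occupy
Sections \ref{S5}--\ref{S10}, and Section \ref{S11} concludes the paper.

\section{Basic Notions \label{S2}}

Logarithms are to base $2$. A \emph{binary information system} is a pair
$U=(A,F)$, where $A$ is a nonempty set and $F$ is a nonempty set of functions
$A\rightarrow \{0,1\}$, called \emph{attributes}. It is \emph{infinite} if both
$A$ and $F$ are infinite. A set of $m$ attributes is \emph{independent} if it
takes all $2^{m}$ tuples of values on $A$. The \emph{independence dimension}
$I(U)$ is the supremum of the sizes of finite independent sets.

A \emph{task} over $U$ is any function $\varphi $ defined on $A$, and
$N(\varphi )$ is the number of its values. For example, a partial Boolean
function is a task in which $A$ is the domain and $F$ consists of the
coordinates.

A \emph{decision tree} is a finite binary tree that queries attributes in its
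working nodes and gives outputs in its terminal nodes. A \emph{randomized
decision tree} is a finitely supported distribution on such trees, and its depth
is the largest depth in the support. We write $D(\varphi )$ for the minimum
depth of a tree that outputs $\varphi (a)$ on every $a\in A$. We write
$R(\varphi )$ for the minimum depth of a randomized tree that does so with
probability at least $2/3$ on every $a$.

When a finite set $G\subseteq F$ is fixed, we identify $a\in A$ with the tuple
$(f(a))_{f\in G}$. The coordinates of an arbitrary tuple $b\in \{0,1\}^{G}$ are
also written $f(b)$. For a distribution $\mu $ on $G$, let
\[
\mu (a,b)=\mu \{f\in G:f(a)\neq f(b)\}.
\]

We use the standard quantum query model. A \emph{quantum algorithm with $T$
queries} consists of a finite nonempty set $G\subseteq F$, a finite-dimensional
Hilbert space with mutually orthogonal projectors $P_{f}$ for $f\in G$, a unit
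vector $\psi _{0}$, unitary operators $W_{1},\ldots ,W_{T}$, and a final
projective measurement $(\Pi _{y})$. Put
\[
O_{b}=\mathrm{Id}-2\sum_{f:f(b)=1}P_{f},\qquad \psi _{0}(a)=\psi _{0},\qquad
\psi _{t}(a)=W_{t}O_{a}\psi _{t-1}(a).
\]
The algorithm computes $\varphi $ if
$\Vert \Pi _{\varphi (a)}\psi _{T}(a)\Vert ^{2}\geq 2/3$ for all $a\in A$. The
least such $T$ is $Q(\varphi )$. As usual, intermediate measurements can be
deferred and idle queries can be added. Only queries are counted in all our
bounds.

The remaining classical notions come from \cite{Moshkov22a,Moshkov22b}. A
\emph{problem} of dimension $n$ is a task $z=(f_{1},\ldots ,f_{n})$ with
$f_{i}\in F$. A \emph{hypothesis} over $z$ is an equation system
$\{f_{1}(x)=\delta _{1},\ldots ,f_{n}(x)=\delta _{n}\}$. It is \emph{proper} if
it has a solution in $A$. A query about a hypothesis either confirms it or
returns a \emph{counterexample}, that is, points to an equation that the element
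violates.

Let $h_{U}^{(1)}(n)$ be the largest, over problems $z$ of dimension at most $n$,
of the minimum depth of a tree that solves $z$ using only the attributes of
$z$. The functions $h_{U}^{(3)}(n)$ and $h_{U}^{(5)}(n)$ are obtained by also
allowing all hypotheses and proper hypotheses over $z$, respectively. The
function $h_{U}^{g}(n)$ is obtained by allowing all attributes from $F$ and no
hypotheses.

We define $q_{U}^{(1)}$, $q_{U}^{(3)}$, $q_{U}^{(5)}$, and $q_{U}^{g}$ in the
same way with quantum attribute queries. Hypotheses stay classical: the
algorithm may make measurements and submit a hypothesis determined by the
outcomes and answers so far. It must succeed with probability at least $2/3$
for every element and every rule for choosing counterexamples. Its cost is the
largest total number of queries of both kinds.

A \emph{$k$-complete tree} is a decision tree with $2^{k}$ terminal nodes, all
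at depth $k$, each of which is reached by some element. We use four sets of
infinite systems.

\begin{itemize}
\item $U\in \mathcal{R}$ if, for some $r$, every finite consistent equation
system has a subsystem of at most $r$ equations with the same solutions.

\item $U\in \mathcal{D}$ if $I(U)$ is finite.

\item $U\in \mathcal{C}$ if, for some $k$, there is no $k$-complete tree. By
induction on $k$, this agrees with the recursive definition in
\cite{Moshkov22a}.

\item $U\in \mathcal{I}$ if, for some $r$, every finite inconsistent equation
system has an inconsistent subsystem of at most $r$ equations.
\end{itemize}

Finally, $U$ satisfies the \emph{condition of restricted coverage} if, for some
natural $m$ and $t$, the solution set of any $m+1$ equations is a union of at
most $t$ solution sets of at most $m$ equations each.

\section{Previous Results \label{S3}}

We begin with the facts about decision trees.

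\begin{theorem}
\label{T1} {\rm \cite{Moshkov22a}} Membership in $\mathcal{R}$, $\mathcal{D}$,
$\mathcal{C}$, and $\mathcal{I}$ divides the infinite binary information systems
into the seven nonempty classes $\mathcal{V}_{1},\ldots ,\mathcal{V}_{7}$ listed
in Table \ref{tab1}. Moreover:

(a) $h_{U}^{(1)}(n)=O(\log n)$ on $\mathcal{R}$.

(b) $h_{U}^{(3)}(n)=O(1)$ on $\mathcal{C}$, and $h_{U}^{(3)}(n)=O(\log n)$ on
$\mathcal{D}$.

(c) $h_{U}^{(5)}(n)=O(1)$ on $\mathcal{C}\cap \mathcal{I}$, and
$h_{U}^{(5)}(n)=O(\log n)$ on $\mathcal{D}\cap \mathcal{I}$.
\end{theorem}

\begin{theorem}
\label{T2} {\rm \cite[Proposition 1]{Moshkov22b}} If $U\in \mathcal{D}$
satisfies the condition of restricted coverage, then
$h_{U}^{g}(n)=O((\log n)^{1+\eps})$ for every $\eps>0$. For all other infinite
systems, $h_{U}^{g}(n)=n$.
\end{theorem}

By Sauer's lemma \cite{Sauer72}, if $I(U)\leq d$, then $n$ attributes take at
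most $\sum_{i\leq d}\binom{n}{i}$ tuples of values. This number is at most
$(n+1)^{d}$, and at most $(en/d)^{d}$ for $n\geq d\geq 1$. It follows that the
sets $\{f:f(a)\neq f(b)\}$, where $a,b\in A$, form a family of VC dimension at
most $10d$. Items (a) and (d) below are the $\eps$-net and $\eps$-approximation
theorems for this family.

\begin{lemma}
\label{L1} There is an absolute constant $c_{0}\geq 1$ with the following
property. Let $I(U)\leq d$, $d\geq 1$, $0<\eps\leq 1/2$, and let $\mu $ be a
distribution on a finite set $G\subseteq F$.

(a) {\rm \cite{Haussler87,Blumer89}} There is a set $S\subseteq G$ with
$|S|\leq c_{0}(d/\eps)\log (1/\eps)$ such that $\mu (a,b)\leq \eps$ whenever
$a,b\in A$ agree on $S$.

(b) {\rm \cite{Haussler94}} There is a randomized tree of depth at most
$c_{0}d/\eps$ that, on every $a\in A$, outputs a tuple $b\in \{0,1\}^{G}$ with
$\E\mu (a,b)\leq \eps$.

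(c) The set $A$ has a partition into at most $\eps^{-c_{0}d}$ parts such that
$\mu (a,b)\leq \eps$ whenever $a$ and $b$ lie in the same part.

(d) {\rm \cite{Vapnik71}} There is a distribution $\mu ^{\prime }$ on $G$, with
support size bounded in terms of $d$ and $\eps$, such that
$|\mu (a,b)-\mu ^{\prime }(a,b)|\leq \eps$ for all $a,b\in A$.
\end{lemma}

Item (c) is the usual covering bound. It follows from (a) and Sauer's lemma,
after increasing $c_{0}$.

\begin{lemma}
\label{L2} (a) {\rm \cite{Ambainis02,Barnum03}} Suppose that a quantum
algorithm with $T$ queries to $G$ identifies the elements of a finite set
$B\subseteq A$ with probability at least $2/3$. Let $\Gamma $ be a symmetric
nonnegative $B\times B$ matrix with zero diagonal. Obtain $\Gamma _{f}$ from it
by setting to zero the entries $(a,b)$ with $f(a)=f(b)$. Then, in the spectral
norm, $\Vert \Gamma \Vert \leq 36\,T\max_{f\in G}\Vert \Gamma _{f}\Vert $.

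(b) {\rm \cite{Bennett97}} Distinguishing the zero tuple from the $n$-tuples
with a single $1$ requires $\Omega (\sqrt{n})$ quantum queries. So does finding
the position of this $1$.

(c) {\rm \cite{Farhi99}} If $T$ quantum queries identify every tuple from
$\{0,1\}^{n}$ with probability at least $p$, then
$p2^{n}\leq \sum_{i\leq T}\binom{n}{i}$.

(d) {\rm \cite{Kothari14}} For fixed $d$, a member of any known set of at most
$(n+1)^{d}$ tuples from $\{0,1\}^{n}$ can be identified with $O(\sqrt{n})$
quantum queries.
\end{lemma}

\begin{lemma}
\label{L3} {\rm (Cotlar--Stein; see \cite[Chapter VII]{Stein93})} Let
$K_{0},\ldots ,K_{h}$ be operators on a Hilbert space and
$\gamma :\mathbb{Z}\rightarrow [0,\infty )$. If
$\Vert K_{i}K_{j}^{\ast }\Vert $ and $\Vert K_{i}^{\ast }K_{j}\Vert $ are at
most $\gamma (i-j)^{2}$ for all $i$ and $j$, then
$\Vert \sum_{j}K_{j}\Vert \leq \sum_{k\in \mathbb{Z}}\gamma (k)$.
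\end{lemma}

\section{Main Results \label{S4}}

In Theorems \ref{T3}--\ref{T5}, $d$ and $T$ are positive integers and $U$ is any
binary information system, finite or not, with $I(U)\leq d$. All constants in
these theorems are absolute.

\begin{theorem}
\label{T3} (a) Fix a quantum algorithm over $U$ with $T$ queries, and let
$0<\eps\leq 1$. There is a decision tree of depth
$O(d(T/\eps)^{2}\log (2T/\eps))$ that, on every $a\in A$, outputs a vector at
distance at most $\eps$ from $\psi _{T}(a)$. There is also a randomized tree of
depth $O(d(T/\eps)^{2})$ for which the expected distance is at most $\eps$ on
every $a$.

(b) If $\varphi $ is a task over $U$ and $Q(\varphi )\leq T$, then
\[
R(\varphi )=O(dT^{2})\quad \text{and}\quad D(\varphi )=O(dT^{2}\log 2T).
\]
\end{theorem}

\begin{theorem}
\label{T4} If $\varphi $ is a task over $U$ and $Q(\varphi )\leq T$, then
$\log N(\varphi )=O(dT)$.
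\end{theorem}

In the language of exact learning, every class of $N$ concepts with VC dimension
$d\geq 1$ requires $\Omega ((\log N)/d)$ quantum membership queries, however
large its domain is.

\begin{theorem}
\label{T5} If $\varphi $ is a task over $U$ and $R(\varphi )\leq T$, then
$D(\varphi )=O(dT\log ^{3}2T)$.
\end{theorem}

The next statement shows that Theorems \ref{T3}(b) and \ref{T4} are optimal, and
that Theorem \ref{T5} is optimal up to a factor $O(\log ^{2}T)$.

\begin{theorem}
\label{T6} There is an absolute constant $c>0$ with the following property. Let
$d\geq 10$, and let $T$ be large enough in terms of $d$. Then each of the
following holds for some task $\varphi $ over a finite system of independence
dimension at most $d$:

(a) $Q(\varphi )\leq T$ and $D(\varphi )\geq cdT^{2}\log T$.

(b) $R(\varphi )\leq T$ and $D(\varphi )\geq cdT\log T$.

(c) $Q(\varphi )\leq T$ and $R(\varphi )\geq cdT^{2}$.

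(d) $Q(\varphi )\leq T$ and $\log N(\varphi )=dT$.
\end{theorem}

The last two theorems concern functions of Shannon type. Their constants may
depend on $U$.

\begin{table}[h]
\caption{Quantum functions of Shannon type on the seven classes}
\label{tab1}\centering
\begin{tabular}{|l|llll|lll|}
\hline
& $\mathcal{R}$ & $\mathcal{D}$ & $\mathcal{C}$ & $\mathcal{I}$ &
$q_{U}^{(1)}(n)$ & $q_{U}^{(3)}(n)$ & $q_{U}^{(5)}(n)$ \\ \hline
$\mathcal{V}_{1}$ & 0 & 0 & 0 & 0 & $\Theta (n)$ & $\Theta (n)$ & $\Theta (n)$ \\
$\mathcal{V}_{2}$ & 0 & 0 & 0 & 1 & $\Theta (n)$ & $\Theta (n)$ & $\Theta (n)$ \\
$\mathcal{V}_{3}$ & 0 & 1 & 0 & 0 & $\Theta (\sqrt{n})$ & $\Theta (\log n)$ & $\approx \sqrt{n}$ \\
$\mathcal{V}_{4}$ & 0 & 1 & 0 & 1 & $\Theta (\sqrt{n})$ & $\Theta (\log n)$ & $\Theta (\log n)$ \\
$\mathcal{V}_{5}$ & 0 & 1 & 1 & 0 & $\Theta (\sqrt{n})$ & $O(1)$ & $\approx \sqrt{n}$ \\
$\mathcal{V}_{6}$ & 0 & 1 & 1 & 1 & $\Theta (\sqrt{n})$ & $O(1)$ & $O(1)$ \\
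$\mathcal{V}_{7}$ & 1 & 1 & 0 & 1 & $\Theta (\log n)$ & $\Theta (\log n)$ & $\Theta (\log n)$ \\ \hline
\end{tabular}
\end{table}

In Table \ref{tab1}, the digit $1$ marks membership in a set. The entry
$\approx \sqrt{n}$ stands for an upper bound $O(\sqrt{n})$ together with a lower
bound $\Omega (\sqrt{n})$ that holds for infinitely many $n$.

\begin{theorem}
\label{T7} For every infinite binary information system $U$, the functions
$q_{U}^{(1)}$, $q_{U}^{(3)}$, and $q_{U}^{(5)}$ behave as shown in the row of
Table \ref{tab1} for the class of $U$.
\end{theorem}

We derive the logarithmic lower bounds in the table from Theorem \ref{T4}. The
other entries follow from Section \ref{S3} by short reductions.

\begin{theorem}
\label{T8} Let $U\in \mathcal{D}$.

(a) If $U$ satisfies the condition of restricted coverage, then
$q_{U}^{g}(n)=\Omega (\log n)$ and $q_{U}^{g}(n)=O((\log n)^{1+\eps})$ for every
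$\eps>0$.

(b) Otherwise, $q_{U}^{g}(n)=\Theta (\sqrt{n})$.
\end{theorem}

\section{Proof of Theorem \protect\ref{T3} \label{S5}}

Fix the algorithm and put $W_{t}=\mathrm{Id}$ for $t>T$. We treat deterministic
and randomized trees together. In the deterministic case, the expectation signs
can be ignored. For $u\geq 1$, set
\[
m(u)=
\begin{cases}
8c_{0}du^{2}\log 2u & \text{in the deterministic case,} \\
8c_{0}du^{2} & \text{in the randomized case.}
\end{cases}
\]
In both cases, $m(ku)\geq k^{2}m(u)$ for $k\geq 1$.

A \emph{sequence of length} $\ell \geq 1$ is a tuple
$x=(x_{p},\ldots ,x_{p+\ell })$ of vectors from the Hilbert space, where
$p\geq 0$. Let $\Vert x\Vert _{1}=\sum_{t}\Vert x_{t}\Vert $ and
$\Vert x\Vert _{\infty }=\max_{t}\Vert x_{t}\Vert $. For $b\in \{0,1\}^{G}$,
define a linear map $L_{b}$ on such sequences by
\[
(L_{b}x)_{p}=x_{p},\qquad
(L_{b}x)_{t}=x_{t}-W_{t}O_{b}x_{t-1}\quad (p<t\leq p+\ell ).
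\]
Since $W_{t}O_{b}$ is unitary,
$\Vert x_{t}\Vert \leq \Vert x_{t-1}\Vert +\Vert (L_{b}x)_{t}\Vert $. Hence
\begin{equation}
\Vert x\Vert _{\infty }\leq \Vert L_{b}x\Vert _{1}.  \label{E1}
\end{equation}
The states of the algorithm on $a$ solve the equation
$L_{a}x=(\psi _{0},0,\ldots ,0)$.

The first lemma estimates $L_{a}x$ when $x$ is known and $a$ is not. Inequality
(\ref{E2}) is the hybrid argument of \cite{Bennett97}.

\begin{lemma}
\label{L4} For every sequence $x$ of length $\ell $, there is a distribution
$\mu _{x}$ on $G$ such that, for all $a,b\in \{0,1\}^{G}$,
\begin{equation}
\Vert (L_{a}-L_{b})x\Vert _{1}\leq 2\ell \Vert x\Vert _{\infty }
\sqrt{\mu _{x}(a,b)}.  \label{E2}
\end{equation}
For $0<\delta \leq 1$, there is a tree of depth at most $m(\ell /\delta )$ that,
on every $a\in A$, outputs a tuple $b$ with
$\E\Vert (L_{a}-L_{b})x\Vert _{1}\leq \delta \Vert x\Vert _{\infty }$.
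\end{lemma}

\begin{proof}
Let $w(f)=\sum_{t=p}^{p+\ell -1}\Vert P_{f}x_{t}\Vert ^{2}$. These weights sum
to at most $\ell \Vert x\Vert _{\infty }^{2}$. Let $\mu _{x}$ be proportional to
$w$, or arbitrary if $w=0$. By the Cauchy--Schwarz inequality,
\[
\Vert (L_{a}-L_{b})x\Vert _{1}=\sum_{t=p}^{p+\ell -1}
\Vert (O_{a}-O_{b})x_{t}\Vert \leq
\Big(4\ell \sum_{f:f(a)\neq f(b)}w(f)\Big)^{1/2},
\]
which gives (\ref{E2}).

Apply Lemma \ref{L1} to $\mu _{x}$ with $\eps=(\delta /2\ell )^{2}$. In the
deterministic case, query the set $S$ from item (a) and output any element that
agrees with the answers. In the randomized case, use item (b) and the concavity
of the square root.
\end{proof}

We say that a tree \emph{solves a sequence $s$ with accuracy} $\alpha $ if, on
every $a\in A$, it outputs a sequence $x$ with the same indices such that
\[
\E\Vert s-L_{a}x\Vert _{1}\leq \alpha \Vert s\Vert _{1}.
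\]
We call $s-L_{a}x$ the \emph{residual}. By (\ref{E1}), the output satisfies
\begin{equation}
\E\Vert x\Vert _{\infty }\leq (1+\alpha )\Vert s\Vert _{1}.  \label{E3}
\end{equation}
Let $H(\ell ,\alpha )$ be the least depth that suffices to solve every sequence
of length $\ell $ with accuracy $\alpha $. The tree may depend on the sequence.
When randomized trees are run one after another, each uses fresh randomness.

\begin{lemma}
\label{L5} For $\alpha ,\beta \in (0,1]$ and $\ell \geq 1$, the following
inequalities hold:

(a) $H(1,\alpha )\leq m(1/\alpha )$.

(b) $H(2\ell ,(1+\alpha )^{2}-1)\leq 2H(\ell ,\alpha )$.

(c) $H(\ell ,2\alpha \beta )\leq H(\ell ,\alpha )+H(\ell ,\beta )
+m(4\ell /(\alpha \beta ))$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $\Vert s\Vert _{1}=1$.

(a) Apply Lemma \ref{L4} to the sequence $(s_{p},0)$ with $\delta =\alpha $, and
output $x=(s_{p},\,s_{p+1}+W_{p+1}O_{b}s_{p})$. Then $L_{b}x=s$, so the residual
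is $(L_{b}-L_{a})x$. It does not depend on the last vector of $x$, and therefore
its expected norm is at most $\alpha \Vert s_{p}\Vert \leq \alpha $.

(b) Let $s=(s_{p},\ldots ,s_{p+2\ell })$ and $k=p+\ell $. Solve
$s^{\prime }=(s_{p},\ldots ,s_{k})$ with accuracy $\alpha $, obtaining
$x^{\prime }$. Then solve the now known sequence
$s^{\prime \prime }=(x_{k}^{\prime },s_{k+1},\ldots ,s_{k+\ell })$ with accuracy
$\alpha $, obtaining $x^{\prime \prime }$. By (\ref{E3}),
$\E\Vert s^{\prime \prime }\Vert _{1}\leq 1+\alpha $. Output
\[
x=(x_{p}^{\prime },\ldots ,x_{k-1}^{\prime },x_{k}^{\prime \prime },\ldots ,
x_{k+\ell }^{\prime \prime }).
\]
At indices below $k$, the residual of $x$ equals that of $x^{\prime }$. At
indices above $k$, it equals that of $x^{\prime \prime }$. At index $k$, it is
$(s^{\prime }-L_{a}x^{\prime })_{k}+(x_{k}^{\prime }-x_{k}^{\prime \prime })$,
which is the sum of the two residuals there. So its expected norm is at most
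$\alpha +\alpha (1+\alpha )=(1+\alpha )^{2}-1$.

(c) Solve $s$ with accuracy $\alpha $, obtaining $x$. Apply Lemma \ref{L4} to
$x$ with $\delta =\alpha \beta /4$, obtaining $b$. Let $g=(L_{b}-L_{a})x$. By
(\ref{E3}), $\E\Vert g\Vert _{1}\leq \alpha \beta /2$. The sequence
\[
r=s-L_{b}x=(s-L_{a}x)-g
\]
is known, and $\E\Vert r\Vert _{1}\leq \alpha +\alpha \beta /2$. Solve $r$ with
accuracy $\beta $, obtaining $y$, and output $x+y$. The residual is
\[
s-L_{a}(x+y)=(r-L_{a}y)+g.
\]
Its expected norm is at most
$\beta (\alpha +\alpha \beta /2)+\alpha \beta /2\leq 2\alpha \beta $.
\end{proof}

\begin{lemma}
\label{L6} If $\ell $ is a power of $4$ and $0<\eps\leq 1$, then
$H(\ell ,\eps)\leq m(400\ell /\eps)$.
\end{lemma}

\begin{proof}
We first prove by induction that $H(\ell ,1/10)\leq m(400\ell )$. For $\ell =1$,
this follows from Lemma \ref{L5}(a). Since $(1+1/50)^{4}-1<1/10$, two
applications of Lemma \ref{L5}(b) and one of Lemma \ref{L5}(c) give
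\begin{align*}
H(4\ell ,1/10)& \leq 4H(\ell ,1/50)\leq 8H(\ell ,1/10)+4m(400\ell ) \\
& \leq 12m(400\ell )\leq m(400\cdot 4\ell ).
\end{align*}

Next we prove that $H(\ell ,\alpha )\leq m(40\ell /\alpha )$ for
$\alpha =5^{-i}/10$, by induction on $i\geq 0$. The case $i=0$ was just settled.
Lemma \ref{L5}(c) with $\beta =1/10$ gives
\[
H(\ell ,\alpha /5)\leq H(\ell ,\alpha )+H(\ell ,1/10)+m(40\ell /\alpha )
\leq 3m(40\ell /\alpha )\leq m(200\ell /\alpha ).
\]
One of these values of $\alpha $ lies in $[\eps/10,\eps]$, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{T3}]
(a) Choose a power $\ell $ of $4$ with $T\leq \ell <4T$. Let
$s=(\psi _{0},0,\ldots ,0)$ and
$\psi (a)=(\psi _{0}(a),\ldots ,\psi _{\ell }(a))$, so that $L_{a}\psi (a)=s$.
Solve $s$ with accuracy $\eps$, obtaining $x$, and output $x_{T}$. By
(\ref{E1}),
\begin{equation}
\Vert \psi _{T}(a)-x_{T}\Vert \leq \Vert L_{a}(\psi (a)-x)\Vert _{1}
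=\Vert s-L_{a}x\Vert _{1}.  \label{E4}
\end{equation}
By Lemma \ref{L6}, depth $m(1600T/\eps)$ suffices.

(b) The norm $\Vert \Pi _{y}\psi _{T}(a)\Vert $ is at least $\sqrt{2/3}$ for
$y=\varphi (a)$ and at most $\sqrt{1/3}$ for every other $y$. These two numbers
differ by more than $1/5$. So if $\Vert \psi _{T}(a)-x_{T}\Vert \leq 1/10$, then
$\varphi (a)$ is the unique $y$ that maximizes $\Vert \Pi _{y}x_{T}\Vert $. In
the deterministic case, use (a) with $\eps=1/10$. In the randomized case, use
$\eps=1/30$ and Markov's inequality.
\end{proof}

\section{Proof of Theorem \protect\ref{T4} \label{S6}}

Fix an algorithm with $T$ queries to $G$ that computes $\varphi $. It has
finitely many outputs, so $N=N(\varphi )$ is finite. We may assume that
$N\geq 2$. Choose a set $B\subseteq A$ with one element for each value of
$\varphi $. The algorithm identifies the elements of $B$.

We construct a matrix for Lemma \ref{L2}(a). As in the bounds for ordered search
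\cite{Ambainis99,Hoyer02}, the argument uses many scales at once. Since $B$ has
no order, the scales will come from nested random partitions.

\begin{lemma}
\label{L7} Let $\emptyset \neq X\subseteq B$ and $0<\eps\leq 1/2$. There is a
random partition of $X$ into at most $\eps^{-c_{0}d}$ parts with the following
property. If $a$ is uniform in $X$ and independent of the partition, and $b$ is
uniform in the part containing $a$, then $\Pr [f(a)\neq f(b)]\leq \eps$ for
every $f\in G$.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which one player chooses a partition of $X$
into at most $\eps^{-c_{0}d}$ parts, the other chooses $f\in G$, and the first
pays $\Pr [f(a)\neq f(b)]$. Against any distribution $\mu $ on $G$, the
partition from Lemma \ref{L1}(c), restricted to $X$, pays at most $\eps$. Apply
the minimax theorem.
\end{proof}

For $j\geq 1$, let $2^{v(j)}$ be the largest power of $2$ dividing $j$. Put
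\[
\eps_{j}=2^{-8(v(j)+1)},\qquad
h=\left\lfloor \frac{\log N-1}{16c_{0}d}\right\rfloor .
\]
Let $\omega _{1},\ldots ,\omega _{h}$ be independent, where $\omega _{j}$
assigns to every nonempty $X\subseteq B$ a partition distributed as in Lemma
\ref{L7} with $\eps=\eps_{j}$. Set $\mathcal{P}_{0}=\{B\}$. Obtain
$\mathcal{P}_{j}$ by splitting every part of $\mathcal{P}_{j-1}$ as prescribed
by $\omega _{j}$. Since $\sum_{j\leq h}v(j)\leq h$, we always have
\begin{equation}
|\mathcal{P}_{j}|\leq 2^{16c_{0}dh}\leq N/2\qquad (0\leq j\leq h).  \label{E5}
\end{equation}

Let $a$ be uniform in $B$ and independent of all $\omega _{j}$, and let
$\Omega $ be the resulting finite probability space. Let $E_{j}$ be the
conditional expectation given $\omega _{1},\ldots ,\omega _{j}$ and the part of
$\mathcal{P}_{j}$ containing $a$. The operators $E_{0},\ldots ,E_{h}$ are
orthogonal projectors on $L^{2}(\Omega )$ with increasing ranges. Under the
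conditioning that defines $E_{j}$, the element $a$ is uniform in its part and
independent of $\omega _{j+1},\ldots ,\omega _{h}$.

\begin{lemma}
\label{L8} Let $f\in G$, and let $M$ and $M^{\prime }$ be the operators of
multiplication by $f(a)$ and $1-f(a)$ on $L^{2}(\Omega )$. Then
$\Vert \sum_{j=0}^{h}M^{\prime }E_{j}M\Vert \leq 3$.
\end{lemma}

\begin{proof}
Put $p_{j}=E_{j}[f(a)]$. This is the mean of $f$ on the part of
$\mathcal{P}_{j}$ containing $a$. By Lemma \ref{L7},
$E_{l-1}[2p_{l}(1-p_{l})]\leq \eps_{l}$ for $l\geq 1$.

Let $i<j$ and $k=j-i$. One of the $k$ integers $l$ with $i<l\leq j$ is divisible
by $2^{\lfloor \log k\rfloor }$. For this $l$, we have
$\eps_{l}\leq (k+1)^{-8}$. By Jensen's inequality,
$E_{l}[p_{j}(1-p_{j})]\leq p_{l}(1-p_{l})$. Therefore
\[
E_{i}[p_{j}(1-p_{j})]\leq (k+1)^{-8}.
\]
If $u$ lies in the range of $E_{i}$, then
$M^{\prime }E_{j}Mu=(1-f(a))p_{j}u$, and
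\[
\Vert M^{\prime }E_{j}Mu\Vert ^{2}=\E[(1-p_{j})p_{j}^{2}|u|^{2}]
\leq (k+1)^{-8}\Vert u\Vert ^{2}.
\]
Write $K_{j}=M^{\prime }E_{j}M$. We obtain
\[
\Vert K_{j}K_{i}^{\ast }\Vert =\Vert M^{\prime }E_{j}ME_{i}M^{\prime }\Vert
\leq (k+1)^{-4}.
\]
Replacing $f$ with $1-f$ gives the same bound for
$K_{j}^{\ast }K_{i}=ME_{j}M^{\prime }E_{i}M$. Taking adjoints covers the case
$i>j$, and $\Vert K_{j}\Vert \leq 1$ covers $i=j$. So Lemma \ref{L3} applies
with $\gamma (k)=(|k|+1)^{-2}$, whose sum is $\pi ^{2}/3-1<3$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{T4}]
Give $B$ the uniform measure, and let $J:L^{2}(B)\rightarrow L^{2}(\Omega )$ be
the isometry that regards a function on $B$ as a function of $a$. The entry
$(a,b)$ of the matrix of $J^{\ast }E_{j}J$ is the expectation of the following
quantity: $1/|X|$ if $a$ and $b$ lie in the same part $X$ of $\mathcal{P}_{j}$,
and $0$ otherwise. This matrix is symmetric and nonnegative, and its rows sum to
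$1$. Its trace is $\E|\mathcal{P}_{j}|$, which is at most $N/2$ by (\ref{E5}).

Obtain $\Gamma $ from $\sum_{j=0}^{h}J^{\ast }E_{j}J$ by setting the diagonal to
zero. The entries of $\Gamma $ sum to at least $(h+1)N/2$, so
$\Vert \Gamma \Vert \geq (h+1)/2$.

For $f\in G$, the matrix $\Gamma _{f}$ consists of the block with rows in
$f^{-1}(0)$ and columns in $f^{-1}(1)$, together with its transpose. Its norm
equals the norm of this block. The block is
$J^{\ast }(\sum_{j}M^{\prime }E_{j}M)J$, so $\Vert \Gamma _{f}\Vert \leq 3$ by
Lemma \ref{L8}. Lemma \ref{L2}(a) now gives $h+1\leq 216T$. Hence
$\log N\leq 1+16c_{0}d(h+1)=O(dT)$.
\end{proof}

\section{Proof of Theorem \protect\ref{T5} \label{S7}}

We simulate all trees in the support at once and undo wrong steps when they are
detected. The nested checks follow the idea of rewinding in interactive coding
\cite{Schulman92}.

\begin{proof}[Proof of Theorem \protect\ref{T5}]
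Let $\omega $ be a random tree of depth at most $T$ that computes $\varphi $.
Choose $k$ with $2T\leq 2^{k}<4T$, and put $\eta =1/(20(2k+1))$. Using dummy
queries, extend every tree in the support so that all its terminal nodes have
depth $2^{k}$. Each node at depth at least $T$ inherits the output of the
original terminal node on its path from the root.

We keep one pointer in each tree, initially at the root. The deterministic
procedure $\mathcal{A}_{j}$ moves each pointer down along a path of length at
most $2^{j}$. It has three steps.

\begin{enumerate}
\item If $j=0$, let $S_{\omega }$ consist of the attribute at the pointer of
$\omega $. If $j>0$, run $\mathcal{A}_{j-1}$ twice. Let $\xi _{\omega }$ be the
resulting path from the old position of the pointer to the new one, and let
$S_{\omega }$ be the set of attributes answered along $\xi _{\omega }$.

\item Give each attribute $f$ the weight $\Pr_{\omega }[f\in S_{\omega }]$. The
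weights sum to at most $2^{j}$. Query the set given by Lemma \ref{L1}(a) for the
normalized weights and $\eps=\eta 2^{-j}$; if all weights vanish, query nothing.
Choose $b\in A$ that agrees with the answers.

\item If $j=0$, move each pointer along the edge selected by $b$. If $j>0$, move
each pointer back to the end of the longest initial part of $\xi _{\omega }$
whose answers agree with $b$.
\end{enumerate}

Run $\mathcal{A}_{k}$ on an element $a$. Its calls form a binary recursion tree.
Call one of them \emph{good} for $\omega $ if its element $b$ agrees with $a$ on
$S_{\omega }$. By step 2 and the union bound, each call is good with probability
at least $1-\eta $ over $\omega $.

Fix $\omega $. A good call returns a path whose answers are all true for $a$. If
a call and both its subcalls are good, then its step 3 removes nothing. Say that
a call of $\mathcal{A}_{0}$ is \emph{useful} if it, all its ancestors, and the
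siblings of all these calls are good. The edge added by a useful call is never
removed.

Usefulness involves $2k+1$ calls, so it fails with probability at most $1/20$.
By Markov's inequality, with probability at least $9/10$, at least
$2^{k-1}\geq T$ calls of $\mathcal{A}_{0}$ are useful. In this event the top
call is good. So the pointer ends at depth at least $T$ on the true path of $a$,
and it shows the output of $\omega $ on $a$.

Consequently, the pointers show $\varphi (a)$ with probability at least
$2/3-1/10>1/2$. We output the value shown with the largest probability. The
number of queries is at most
\[
\sum_{j=0}^{k}2^{k-j}\,c_{0}d\,\frac{2^{j}}{\eta }\log \frac{2^{j}}{\eta }
=O(d2^{k}k^{3})=O(dT\log ^{3}2T).\qedhere
\]
\end{proof}

\section{Proof of Theorem \protect\ref{T6} \label{S8}}

We use three known facts. First, for fixed $k\geq 2$ and $\eps\rightarrow 0$,
there is a family of subsets of a finite set, of VC dimension at most $k$, whose
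members of density at least $\eps$ cannot all be met by fewer than
\[
\Big(k-2+\frac{2}{k+2}-o(1)\Big)\frac{1}{\eps}\ln \frac{1}{\eps}
\]
points \cite{Komlos92}. Second, $O(1/\sqrt{\eps})$ quantum queries distinguish
the empty set from sets of density at least $\eps$, and they do so without error
if the nonzero density is known exactly \cite{Brassard02}. Third, one quantum
query to the function $y\mapsto \langle s,y\rangle $, with the inner product
taken modulo $2$, determines $s\in \{0,1\}^{k}$ \cite{Bernstein97}.

\begin{proof}[Proof of Theorem \protect\ref{T6}]
(a), (b) Take the family above with $k=d-1$. Let $A$ consist of its members of
density at least $\eps$ and the empty set. The attributes test whether a point
belongs to the set. Adding the empty set raises the dimension by at most one, so
the dimension is at most $d$.

Let $\varphi $ tell whether the set is empty. The points that a deterministic
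tree queries on the empty set must meet every other member of $A$. Hence
$D(\varphi )=\Omega ((d/\eps)\log (1/\eps))$ for small $\eps$. On the other
hand, $Q(\varphi )=O(1/\sqrt{\eps})$, and sampling gives
$R(\varphi )=O(1/\eps)$. For a large absolute constant $C$, take
$\eps=C/T^{2}$ in (a) and $\eps=C/T$ in (b).

(c) Let $k=\lfloor d/10\rfloor $, and let $q\geq 2^{k}$ be a prime. Regard
$\{0,1\}^{k}$ as a subset of the field $\mathbb{F}_{q}$ through any injection.
The elements are pairs $(s,p)$, where $s\in \{0,1\}^{k}$ and $p$ is a polynomial
over $\mathbb{F}_{q}$ of degree less than $k$. The task is $\varphi (s,p)=s$.
For $y\in \{0,1\}^{k}$ and $j\in \mathbb{F}_{q}$, let
\[
f_{y,j}(s,p)=1\quad \text{if and only if}\quad
\langle s,y\rangle =1\ \text{and}\ p(y)=j.
\]
Each of the two conditions alone defines a system of dimension at most $k$: the
first has only $2^{k}$ choices of $s$, and in the second, $k$ points of the
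graph determine $p$. By Sauer's lemma, $10k$ attributes $f_{y,j}$ take at most
$(10e)^{2k}<2^{10k}$ tuples of values. So the dimension is at most $d$.

For fixed $y$, exactly $\langle s,y\rangle $ of the $q$ attributes $f_{y,j}$
equal $1$. Thus $\langle s,y\rangle $ can be computed without error by
$O(\sqrt{q})$ quantum queries. Reversing this computation clears the workspace,
so it can serve as a quantum query to $y\mapsto \langle s,y\rangle $. Therefore
$Q(\varphi )=O(\sqrt{q})$.

For the lower bound, choose $(s,p)$ uniformly. Make the answers more
informative: the query $(y,j)$ reveals whether $p(y)=j$, which we call a
\emph{hit}, and after a hit it also reveals $\langle s,y\rangle $. Consider a
deterministic algorithm with at most $m\leq kq/30$ queries, none of them
repeated. For fixed $s$, its run up to the $k$th hit is determined by the
positions of the hits, and such a run prescribes $p$ at $k$ distinct points. So
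the probability of $k$ hits is at most
\[
\binom{m}{k}q^{-k}\leq (e/30)^{k}<1/10.
\]
Given a run with fewer than $k$ hits, $s$ is uniform on the solutions of fewer
than $k$ linear equations. The output is then correct with probability at most
$1/2$. The total success probability is below $2/3$, and averaging gives
$R(\varphi )>kq/30$. It remains to choose $q$ between $c^{\prime }T^{2}$ and
$2c^{\prime }T^{2}$ for a small absolute constant $c^{\prime }$.

(d) Let $A$ be the set of words $a_{1}\cdots a_{T}$ over the alphabet
$\{0,1\}^{d}$, and let $\varphi $ be the identity. For a word $u$ of length
$i<T$ and $y\in \{0,1\}^{d}$, put $f_{u,y}(a)=\langle a_{i+1},y\rangle $ if $a$
begins with $u$, and $f_{u,y}(a)=0$ otherwise. The letters can be found in
order, with one quantum query each.

Two attributes $f_{u,y}$ and $f_{u^{\prime },y^{\prime }}$ with
$u\neq u^{\prime }$ are never independent. Indeed, if $u^{\prime }$ is at least
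as long as $u$, then the equation $f_{u^{\prime },y^{\prime }}(a)=1$ determines
$f_{u,y}(a)$. The attributes with a common $u$ take at most $2^{d}$ tuples of
values. So the dimension is at most $d$.
\end{proof}

\section{Proof of Theorem \protect\ref{T7} \label{S9}}

We first prove the lower bounds. Throughout this section, $U$ is infinite.

\begin{lemma}
\label{L9} If $U\in \mathcal{D}\setminus \mathcal{C}$, then
$q_{U}^{(3)}(n)=\Omega (\log n)$.
\end{lemma}

\begin{proof}
Take a $k$-complete tree with $k=\lfloor \log (n+1)\rfloor $. Let $z$ list its
distinct attributes, and let $B$ contain one element for each terminal node. For
every node $v$, add an attribute $g_{v}$ on $B$ that tells whether the path of
the element passes through $v$. No two of the new attributes are independent. So
the enlarged system on $B$ has dimension at most $I(U)+1$.

Consider an algorithm for $z$ with $T$ queries. We answer its hypotheses using
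the new attributes. A hypothesis determines a path $\xi $ from the root to a
terminal node. Let $u$ be the last node that $\xi $ shares with the path of the
element. If $u$ is terminal, we know the element and stop. Otherwise, the
attribute at $u$ gives a counterexample.

To find $u$, we remember the deepest node $v$ found in this way so far,
initially the root. If $\xi $ avoids $v$, then $u$ is known without queries. If
$\xi $ passes through $v$, then doubling and binary search along $\xi $ find $u$
with $O(\log (2+j))$ queries, where $j$ is the distance from $v$ to $u$. These
distances sum to at most $k$.

By concavity, we identify the elements of $B$ with $O(T\log (2+k/T))$ quantum
queries and no hypotheses. Theorem \ref{T4} gives
$k/T=O((I(U)+1)\log (2+k/T))$. Hence $k/T$ is bounded in terms of $I(U)$.
\end{proof}

\begin{lemma}
\label{L10} If $U\notin \mathcal{D}$, then $q_{U}^{(3)}(n)=\Omega (n)$.
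\end{lemma}

\begin{proof}
Let $z$ consist of $n$ independent attributes, and consider an algorithm for $z$
with $T$ queries. Answer each hypothesis with the least index of a violated
equation, or with $n+1$ if there is none. An answer reveals the values of all
attributes up to that index. Each later answer is therefore either implied by
the earlier ones or larger than all of them. So the answers that are not implied
are determined by a subset of $\{1,\ldots ,n+1\}$ of size at most $T$.

There are $K=\sum_{i\leq T}\binom{n+1}{i}$ such subsets. Guess one uniformly and
run the algorithm for at most $T$ queries, taking the answers to hypotheses from
the guess. Every true run is reproduced, with its original probability, under at
least one guess. We thus identify every tuple from $\{0,1\}^{n}$ with
probability at least $2/(3K)$ and without hypotheses. Lemma \ref{L2}(c) gives
$2^{n}\leq 3K^{2}/2$, and so $T=\Omega (n)$.
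\end{proof}

\begin{lemma}
\label{L11} (a) If $U\notin \mathcal{R}$, then
$q_{U}^{(1)}(n)=\Omega (\sqrt{n})$.

(b) If $U\notin \mathcal{I}$, then $q_{U}^{(5)}(n)=\Omega (\sqrt{n})$ for
infinitely many $n$.
\end{lemma}

\begin{proof}
(a) For every $n$, there is a consistent system of at least $n$ equations none
of which follows from the others. Keep $n$ of these equations, and let $z$ list
their attributes. Some element satisfies all $n$ equations and, for each $i$,
some element violates only the $i$th one. Apply Lemma \ref{L2}(b).

(b) For infinitely many $n$, there is a minimal inconsistent system
$\{f_{1}(x)=\delta _{1},\ldots ,f_{n}(x)=\delta _{n}\}$. Let $a_{i}$ violate
only its $i$th equation, and restrict the problem $(f_{1},\ldots ,f_{n})$ to
$a_{1},\ldots ,a_{n}$. A proper hypothesis contains an equation
$f_{i}(x)=1-\delta _{i}$ for some $i$. One query to $f_{i}$ either gives a
counterexample or shows that the element is $a_{i}$. So hypotheses can be
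replaced with attribute queries, and Lemma \ref{L2}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{T7}]
We have $q_{U}^{(3)}(n)\leq q_{U}^{(5)}(n)\leq q_{U}^{(1)}(n)\leq n$ and
$q_{U}^{(i)}(n)\leq h_{U}^{(i)}(n)$. Theorem \ref{T1} gives the constant and
logarithmic upper bounds. For $U\in \mathcal{D}$, Sauer's lemma and Lemma
\ref{L2}(d) give $q_{U}^{(1)}(n)=O(\sqrt{n})$. Lemmas \ref{L9}--\ref{L11} give
all the lower bounds.
\end{proof}

\section{Proof of Theorem \protect\ref{T8} \label{S10}}

Let $U\in \mathcal{D}$ and $d=I(U)$. In the absence of restricted coverage,
Theorems \ref{T2} and \ref{T3} already give
$q_{U}^{g}(n)=\Omega (\sqrt{n/\log n})$. To remove the logarithm, we use a
uniform version of the randomized certificates of \cite{Aaronson08}.

Call a number $\tau \geq 1$ \emph{admissible for} $n$ if there is $M$ with the
following property. For every problem $z$ of dimension $n$, there is a set
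$G_{z}\subseteq F$ of size at most $M$ and, for every $a\in A$, a distribution
$\mu _{z,a}$ on $G_{z}$ such that
\[
\mu _{z,a}(a,b)\geq 1/\tau \quad \text{for all }b\in A\text{ with }
z(b)\neq z(a).
\]

\begin{lemma}
\label{L12} If $T=q_{U}^{g}(n)$, then $2(160T)^{2}$ is admissible for $n$.
\end{lemma}

\begin{proof}
Some attribute is nonconstant, so $T\geq 1$. Take an algorithm for $z$ with $T$
queries, and let $\ell <4T$ and $s$ be as in the proof of Theorem \ref{T3}. By
Lemma \ref{L6}, some deterministic tree solves $s$ with accuracy $1/20$ and has
a number of terminal nodes bounded in terms of $d$ and $T$.

Let $x$ be its output on $a$, and let $z(b)\neq z(a)$. Then
$\Vert \psi _{T}(a)-\psi _{T}(b)\Vert >1/5$. Applying (\ref{E4}) to $a$ and to
$b$, we get $\Vert s-L_{b}x\Vert _{1}\geq 3/20$. Hence
$\Vert (L_{a}-L_{b})x\Vert _{1}\geq 1/10$. Since $\Vert x\Vert _{\infty }\leq 2$,
inequality (\ref{E2}) gives $\mu _{x}(a,b)\geq (160T)^{-2}$.

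By Lemma \ref{L1}(d), we can replace each $\mu _{x}$ with a distribution of
bounded support and lose at most half of this lower bound. Let $G_{z}$ be the
union of these supports over all terminal nodes.
\end{proof}

\begin{lemma}
\label{L13} If $\tau $ is admissible for $n$ and $\tau ^{\prime }$ is admissible
for $n^{\prime }$, then $\tau \tau ^{\prime }$ is admissible for $nn^{\prime }$.
\end{lemma}

\begin{proof}
Let $M$ and $M^{\prime }$ be the corresponding size bounds. Split a problem $z$
of dimension $nn^{\prime }$ into problems $z_{1},\ldots ,z_{n}$ of dimension
$n^{\prime }$. Given $a$, draw $g_{i}$ from $\mu _{z_{i},a}$ for each $i$, form
the problem $y=(g_{1},\ldots ,g_{n})$, and draw $g$ from $\mu _{y,a}$.

If $z(b)\neq z(a)$, then $y(b)\neq y(a)$ with probability at least
$1/\tau ^{\prime }$. In this event, $g(b)\neq g(a)$ with probability at least
$1/\tau $. The attribute $g$ always lies in the union of the sets $G_{y}$ over
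$y\in G_{z_{1}}\times \cdots \times G_{z_{n}}$. This union does not depend on
$a$ and has at most $(M^{\prime })^{n}M$ members.
\end{proof}

\begin{lemma}
\label{L14} If some $\tau <n$ is admissible for $n$, then $U$ satisfies the
condition of restricted coverage.
\end{lemma}

\begin{proof}
Choose $j$ so large that $2c_{0}d\tau ^{j}\log (2\tau ^{j})\leq n^{j}-1$, and
put $m=n^{j}-1$. By Lemma \ref{L13}, $\tau ^{j}$ is admissible for $m+1$, with
some size bound $M$.

Let $X$ be the solution set of $m+1$ equations, let $z$ list their attributes,
and let $a\in X$. Apply Lemma \ref{L1}(a) to $\mu _{z,a}$ with
$\eps=1/(2\tau ^{j})$. We get a set $S\subseteq G_{z}$ of at most $m$ attributes
such that every $b$ that agrees with $a$ on $S$ has $z(b)=z(a)$. Thus $a$ lies
in a subset of $X$ defined by at most $m$ equations with attributes from
$G_{z}$. There are at most $3^{M}$ such nonempty subsets, and their union is
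$X$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{T8}]
(a) The upper bound follows from Theorem \ref{T2}. Finitely many attributes have
only finitely many Boolean combinations, while $F$ is infinite. So we can choose
$n$ attributes one by one, each not determined by the previous ones. The
resulting problem has at least $n+1$ values, and Theorem \ref{T4} gives the
lower bound.

(b) Lemmas \ref{L12} and \ref{L14} give $2(160\,q_{U}^{g}(n))^{2}\geq n$ for all
$n$. By Theorem \ref{T7}, $q_{U}^{g}(n)\leq q_{U}^{(1)}(n)=O(\sqrt{n})$.
\end{proof}

\section{Conclusions \label{S11}}

For systems of finite independence dimension, we found optimal general bounds on
the classical cost of simulating quantum attribute queries and on the number of
values that such queries can distinguish. We also showed that, in fixed
dimension, randomness reduces the depth of decision trees by at most a
polylogarithmic factor. These bounds hold for each task separately, and they
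lead to the descriptions of the quantum functions of Shannon type in Theorems
\ref{T7} and \ref{T8}. We have not determined the right power of the logarithm
in Theorem \ref{T5}, which lies between $1$ and $3$. We have also not considered
hypotheses submitted in superposition, or the function $q_{U}^{g}$ for systems
of infinite dimension.

\end{document}
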